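# A Sufficient Maximum Principle without Concavity for Path-Dependent Systems and SPDEs Controlled through a Lévy Noise Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study control problems, possibly non-Markovian and infinite-dimensional, in which a finite-dimensional control is added as a drift to an observed Lévy process. The control cost is strongly convex. The payoff has suitably bounded first and second derivatives but need not be concave. It may depend on further randomness, independent of the Lévy process, about which the controller has arbitrary partial information. For integrable Lévy processes satisfying a scaling and nondegeneracy condition, we prove that the maximum principle is sufficient for optimality in all such problems if and only if the paths have unbounded variation. In that case the loss of performance of any control is comparable to its defect in the maximum condition. We apply the result to stochastic heat equations with gradient nonlinearities and to a harvesting problem with non-concave growth.

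AMS Subject Classification: 93E20, 49K45, 60G51, 60H15.

Key words: sufficient maximum principle, Lévy process, unbounded variation, partial information, non-Markovian control, stochastic partial differential equation.

## 1 Introduction

This paper asks when a solution of the stochastic maximum principle must be an optimal control, even though the problem is not concave.

The question comes from Meyer-Brandis, Menoukeu Pamen, Proske & Salleh [16], who extend the Malliavin calculus approach of [17] to SPDEs with jumps. Their principle allows partial information and non-Markovian payoffs, and it needs no concavity. It is announced as sufficient and necessary. However, their Theorem 4 gives a condition satisfied at critical points, and it does not show that such points are optimal. The sufficient principles for jump systems in [1, 6, 18], and recently in [12], all assume concavity or convexity.

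We show that small jumps can take the place of concavity. We consider systems driven by $X(t)=L(t)+\int_0^tu(s)\,ds$, where $L$ is an observed, integrable Lévy process in $\mathbb R^d$. We assume a strongly convex control cost, derivative bounds on the payoff, and a scaling and nondegeneracy condition on $L$ (conditions 1–3 in Section 3.1). All other randomness must be independent of $L$, but it may be revealed through any filtration.

If $L$ has unbounded variation, then on any finite horizon there is a unique optimal control $\widehat u$, and every admissible $u$ satisfies
$$C^{-1}\mathcal R(u)\le J(\widehat u)-J(u)\le C\,\mathcal R(u).$$
Here $J$ is the performance and $\mathcal R(u)$ is the mean amount by which $u$ fails to maximize its own Hamiltonian (Theorem 10). If $L$ has bounded variation in some direction, the maximum principle can have non-optimal solutions, even in the presence of unobserved Gaussian noise (Theorem 12).

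For finite-dimensional Markov systems with nondegenerate Brownian noise, sufficiency can be deduced from uniqueness for forward-backward equations [14, 5]. We borrow the stepwise construction of a decoupling field from that theory, see also [15]. The idea that noise removes multiple equilibria is also familiar in economics [7].

For jump noise, the closest earlier results concern nonlocal Burgers and Hamilton–Jacobi equations. Regularity at the critical order one was proved in [11, 19, 3], and [9] develops a Schauder theory for more general operators. Dabkowski, Kiselev, Silvestre & Vicol [4] found the sharp threshold for shocks in the one-dimensional Burgers equation with smooth radial kernels. In probabilistic terms their threshold is unbounded variation.

Those results treat a finite-dimensional state with diffusion in every direction. Our state is an entire path, the noise moves it in only $d$ directions at a time, the coefficients are random, and the Lévy measure may be singular and asymmetric. The proof has three parts. A martingale argument shows that jumps reduce the oscillation of the adjoint from one scale to the next. A smoothing estimate then bounds mixed second derivatives of the value function at scales where this oscillation is small. Finally, a Riccati inequality shows that blow-up would need infinite time to pass through those scales. The passage from small oscillation to regularity is in the spirit of [3], and the smoothing estimate adapts the freezing of a drift along its flow from [2].

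Our class of equations does not contain the general equation of [16]. We do not treat distributed controls or general state-dependent noise coefficients.

The paper is organized as follows. Section 2 describes the control problem. Section 3 proves the sufficient maximum principle and its converse. Section 4 treats SPDEs (Theorem 14) and harvesting (Theorem 15).

## 2 Framework

Let $L$ be a Lévy process in $\mathbb R^d$ on a complete probability space $(\Omega,\mathcal F,P)$, with Gaussian covariance $\Sigma$, Lévy measure $\nu$ and $E|L(1)|<\infty$. Let $\mathcal G$ be a $\sigma$-algebra independent of $L$, and let $\{\mathcal G_t\}_{0\le t\le T}$ be any filtration contained in $\mathcal G$. The controller's information is the completion of
$$\mathcal E_t=\sigma(L(s):s\le t)\vee\mathcal G_t .$$
Thus $L$ is observed. The remaining randomness may be seen fully, with a delay, through noisy measurements, or not at all.

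Given $U\subset\mathbb R^d$ and a cost $c:U\to\mathbb R$, a control $u$ is *admissible* if it is $\mathcal E_t$-predictable, takes values in $U$, and satisfies $E\int_0^Tc(u)\,dt<\infty$. Our model equation, on a domain $\mathcal O$, is
$$d\Gamma(t,\xi)=\Big[\tfrac12\Delta\Gamma+b(t,\xi,\Gamma,\nabla\Gamma,\omega)+\varphi(\xi)\cdot u(t)\Big]dt+\varphi(\xi)\cdot dL(t)+dW(t,\xi),\tag{2.1}$$
with performance
$$J(u)=E\Big[\int_0^T\big(f(t,\Gamma(t),\omega)-c(u(t))\big)dt+g(\Gamma(T),\omega)\Big].\tag{2.2}$$
The coefficients $b,f,g$ and the additional noise $W$ are $\mathcal G$-measurable.

The control and $L$ enter (2.1) only through $X^u(t)=L(t)+\int_0^tu(s)\,ds$. We therefore study the more general problem of maximizing
$$J(u)=E\Big[G(X^u,\omega)-\int_0^Tc(u(t))\,dt\Big].\tag{2.3}$$
Here $G(x,\cdot)$ is $\mathcal G$-measurable, $E|G(0)|<\infty$, and $x$ ranges over the space $\mathbb D$ of càdlàg paths $[0,T]\to\mathbb R^d$. We give $\mathbb D$ the separable norm
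$$\|x\|=\int|x|\,d\mu,\qquad\mu=dt+\delta_T .$$

Write $\mathbf 1_t$ for the indicator of $[t,T]$. If $F:\mathbb D\to\mathbb R$ has a linear directional derivative $DF(x)y$, define $\nabla_tF(x)\in\mathbb R^d$ by $\nabla_tF(x)\cdot e=DF(x)(e\mathbf 1_t)$. As in [16, 17], the adjoint process is explicit:
$$p^u(t)=E[\nabla_tG(X^u)\mid\mathcal E_t].$$
Such conditional expectations are understood as predictable elements of $L^2(dt\otimes P)$, whose norm we denote by $\|\cdot\|_2$. The part of the Hamiltonian that involves the control is $H(p,v)=p\cdot v-c(v)$.

**Definition 1** *The defect of an admissible control $u$ is*
$$\mathcal R(u)=E\int_0^T\Big(\sup_{v\in U}H(p^u(t),v)-H(p^u(t),u(t))\Big)dt .$$
*We say that $u$ satisfies the maximum principle if $\mathcal R(u)=0$.*

## 3 A Sufficient Maximum Principle without Concavity

### 3.1 Assumptions

The concentration function of $L$ is
$$h(r)=r^{-2}\Big(\operatorname{tr}\Sigma+\int(|z|^2\wedge r^2)\,\nu(dz)\Big).$$
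By Fubini's theorem, $\int_0^1h(r)\,dr=\infty$ exactly when $\Sigma\ne0$ or $\int_{|z|\le1}|z|\,\nu(dz)=\infty$, that is, when $L$ has unbounded variation. We use the following conditions.

1. $U$ is nonempty, closed and convex, $c$ is continuous, and $c(v)-\frac\lambda2|v|^2$ is convex for some $\lambda>0$.

2. There are a constant $\Lambda>0$ and a deterministic symmetric measure $\kappa$ on $[0,T]^2$, with marginals at most $\Lambda\mu$, such that for all $\omega$ and $x,y,k\in\mathbb D$
$$|DG(x)y|\le\Lambda\|y\|,\qquad|DG(x+k)y-DG(x)y|\le\kappa(y,k):=\iint|y(s)|\,|k(s')|\,\kappa(ds,ds').$$

3. There are $c_0>0$ and $r_0\in(0,1]$ such that for all $r\le r_0$ and all unit vectors $n$
$$n\cdot\Sigma n+\int_{|z|\le r}(n\cdot z)^2\,\nu(dz)\ge c_0r^2h(r)>0 .$$

Condition 3 is of the type studied in [8], and for $d=1$ it is the usual weak lower scaling condition. It holds if $\Sigma$ is positive definite. For $\Sigma=0$ it holds if, near the origin, $\nu$ is comparable to a stable Lévy measure not carried by a hyperplane. It also holds for a density $|z|^{-d-1}\log^{-\vartheta}(1/|z|)$ near the origin, where the variation is unbounded exactly when $\vartheta\le1$.

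Conditions 1–3 are in force until the end of Section 3.5. The constants $C,C_1,c_1,\dots$ depend only on $T,\lambda,\Lambda$ and the law of $L$.

Let $a(p)$ be the maximizer of $H(p,\cdot)$ on $U$. By condition 1, the map $a$ is $1/\lambda$-Lipschitz and
$$H(p,a(p))-H(p,v)\ge\tfrac\lambda2|v-a(p)|^2,\qquad v\in U.\tag{3.1}$$
By condition 2, any two admissible controls satisfy
$$\Big|E\,G(X^v)-E\,G(X^u)-E\int_0^Tp^u\cdot(v-u)\,dt\Big|\le C\|v-u\|_2^2.\tag{3.2}$$

### 3.2 The small jumps of $L$

For almost every $r$ we have $h'(r)=-2r^{-3}\big(\operatorname{tr}\Sigma+\int_{|z|\le r}|z|^2\nu(dz)\big)$. Condition 3 therefore implies that $r^\beta h(r)$ is nonincreasing on $(0,r_0]$, where $\beta=2c_0$. For $0<s\le1/h(r_0)$, define $\rho(s)$ by $h(\rho(s))=1/s$. Put
$$M(s)=L^{c}(s)+\int_0^s\int_{|z|\le\rho(\sigma)}z\,\widetilde N(d\sigma,dz),$$
where $L^c$ is the Brownian part of $L$ and $\widetilde N$ is its compensated jump measure. The processes $M$ and $L-M$ are independent, and $E|M(s)|^2\le\rho(s)^2$. The next lemma is a variant of standard heat kernel estimates, compare [8].

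**Lemma 2** *The variable $M(s)$ has a density $q_s$, and for all $e\in\mathbb R^d$*
$$\int(\rho(s)+|z|)\,|q_s(z-e)-q_s(z)|\,dz\le C|e| .$$

**Proof.** Let $\rho'=\rho(s/2)$, so that $2^{-1/\beta}\rho(s)\le\rho'\le\rho(s)$. Write $M(s)=M'+M''$, where $M'$ consists of the Brownian increment and the compensated jumps of size at most $\rho'$ during $(s/2,s]$. The two terms are independent.

Let $e^{-\Psi}$ be the characteristic function of $M'/\rho'$. Since $\frac s2h(\rho')=1$, the derivatives of $\Psi$ of order at least two are bounded uniformly in $s$. Also $\nabla\Psi(0)=0$. For $|\zeta|\ge1$, condition 3 and the inequality $1-\cos v\ge v^2/3$ on $[-1,1]$ give
$$\operatorname{Re}\Psi(\zeta)\ge\tfrac s6\,c_0\,h(\rho'/|\zeta|)\ge\tfrac{c_0}3|\zeta|^\beta .$$
Hence the densities of $M'/\rho'$ form a bounded set in the Schwartz space.

Since $E|M''|\le\rho(s)$, convolution gives $\int(\rho(s)+|z|)|\nabla q_s|\,dz\le C$. This proves the claim for $|e|\le\rho(s)$. For $|e|>\rho(s)$, the integral in the lemma is at most $4\rho(s)+|e|\le5|e|$. ■

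Fix $\gamma\in(0,\frac14]$ with $\gamma^{1/2}+\gamma^2\le c_0/2$, and set
$$R_j=\gamma^j,\qquad\varepsilon_j=R_jh(R_j),\qquad\mathcal K=\{j\ge1:\ R_j\le r_0,\ \ \varepsilon_j\ge R_j^{1/4},\ \ \varepsilon_{j+1}\le\gamma^{-1/2}\varepsilon_j\}.$$

**Lemma 3** (i) *If $j\in\mathcal K$ and $|n|=1$, then $Z_{j,n}=\{z:|z|\le R_j,\ |n\cdot z|\ge\gamma^2R_j\}$ satisfies $\nu(Z_{j,n})\ge\frac{c_0}2h(R_j)$.*

(ii) *If $L$ has unbounded variation and $(\varepsilon_j)$ is bounded, then $\sum_{j\in\mathcal K}\varepsilon_j=\infty$.*

**Proof.** (i) Put $R=R_j$ and consider the left side of condition 3 at $r=R$. The Gaussian part and the jumps with $|z|\le\gamma R$ contribute at most $\gamma^2R^2h(\gamma R)\le\gamma^{1/2}R^2h(R)$. The other jumps outside $Z_{j,n}$ have $|n\cdot z|\le\gamma|z|$, so they contribute at most $\gamma^2R^2h(R)$. What remains is at most $R^2\nu(Z_{j,n})$.

(ii) We have $\sum_j\varepsilon_j\ge\gamma\int_0^1h=\infty$. The sum of $\varepsilon_j$ over those $j\le N$ with $\varepsilon_{j+1}>\gamma^{-1/2}\varepsilon_j$ is at most $\gamma^{1/2}\big(\sum_{j\le N}\varepsilon_j+\sup_j\varepsilon_j\big)$. The other indices excluded from $\mathcal K$ have a finite sum. ■

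### 3.3 A feedback representation of the adjoint process

In Sections 3.3 and 3.4 we assume that $\{\mathcal G_t\}$ is *finite*. By this we mean that it is right-continuous, changes at finitely many times, and consists of finite $\sigma$-algebras. No constant will depend on this filtration.

We replace $G$ by $E[G\mid\mathcal G_T]$. This preserves $J$, $p^u$ and condition 2. A $\mathcal G_T$-measurable function on $\mathbb D$ is now a finite family of deterministic functions, and our suprema include the choice of a member of this family.

For such a function $F$, put
$$S_F(y,k)=\sup_{x,\ \theta\ne0}\frac{|DF(x+\theta k)y-DF(x)y|}{|\theta|}.$$
This equals the supremum of $|F(x+\theta k+\theta'y)-F(x+\theta k)-F(x+\theta'y)+F(x)|/|\theta\theta'|$. Hence $S_F$ is symmetric, and it is a seminorm in each argument. We call $F$ *regular with constant* $Q\ge0$ if
$$|DF(x)y|\le\Lambda\|y\|,\qquad S_F(y,k)\le\kappa(y,k)+Q\|y\|\|k\| .$$
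In that case
$$S_F(y,k)\le\Lambda_Q\|y\|\sup|k|,\qquad\Lambda_Q:=\Lambda+(1+T)Q.\tag{3.3}$$
The function $G$ is regular with constant $0$, and it satisfies the semiconvexity inequality
$$F(x+y)\ge F(x)+DF(x)y-\tfrac12\kappa(y,y).\tag{3.4}$$

Given a starting time $t$, a path $x$ and a control $u$, the state at time $s\ge t$ is the path
$$\mathbb X_s(\sigma)=x(\sigma)+\Big(L(\sigma\wedge s)-L(t)+\int_t^{\sigma\wedge s}u\Big)\mathbf 1_t(\sigma),\qquad0\le\sigma\le T.$$
For $t=0$ and $x=0$ we have $\mathbb X_T=X^u$. Set $\eta_Q=\lambda/(2(1+T)\Lambda_Q)$.

**Lemma 4** *Let $F$ be $\mathcal G_{t'}$-measurable and regular with constant $Q$, and let $0\le t'-t\le\eta_Q$.*

(i) *For every $\mathcal E_t$-measurable starting path $x$, the map*
$$\Phi(u)(s)=a\big(E[\nabla_sF(\mathbb X_{t'})\mid\mathcal E_s]\big),\qquad t\le s\le t',$$
*is a $\frac12$-contraction in $L^2$ and in $L^\infty$. Denote its fixed point by $u^{t,x}$.*

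(ii) *For deterministic $x$, use the control $u^{t,x}$ and put $V(t,x)=E\big[F(\mathbb X_{t'})-\int_t^{t'}c(u^{t,x})\,ds\mid\mathcal G_t\big]$. Then $DV(t,x)y=E[DF(\mathbb X_{t'})y\mid\mathcal G_t]$ and*
$$S_{V(t)}(y,k)\le S_F(y,k)+\tfrac2\lambda(t'-t)\,m(y)m(k),\qquad m(y):=\sup_{t\le s\le t',\ |e|=1}S_F(y,e\mathbf 1_s).\tag{3.5}$$
*If $F$ satisfies (3.4), then so does $V(t,\cdot)$.*

**Proof.** Replacing $u$ by $v$ changes $\mathbb X_{t'}$ by the path $\int_t^{t'}(v-u)(s)\mathbf 1_s\,ds$. Since $S_F(y,\cdot)$ is a continuous seminorm, $DF(\mathbb X_{t'})y$ changes by at most
$$m(y)\int_t^{t'}|v-u|\,ds.\tag{3.6}$$
By (3.3), $m(y)\le\Lambda_Q\|y\|$. This proves (i).

Taylor's formula, (3.1) and (3.3) show that the expected payoff of any $v$ is below that of $u^{t,x}$ by at least $\frac\lambda4\|v-u^{t,x}\|_2^2$. So $u^{t,x}$ is optimal, also on each atom of $\mathcal G_t$. By (i),
$$\|u^{t,x+k}-u^{t,x}\|_\infty\le2m(k)/\lambda.\tag{3.7}$$

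Use $u^{t,x}$ as a competitor at $x+\theta y$, and $u^{t,x+\theta y}$ as a competitor at $x$. With (3.6) and (3.7) this gives
$$V(t,x+\theta y)-V(t,x)=\theta\,E[DF(\mathbb X_{t'})y\mid\mathcal G_t]+O(\theta^2).$$
The first comparison also transfers (3.4). Finally, (3.5) follows from the formula for $DV$, (3.6) and (3.7). ■

Starting from $V(T,\cdot)=G$, we apply Lemma 4 repeatedly with the largest permitted step. This defines $V$ on an interval $I\subset[0,T]$ containing $T$. Write $S_t=S_{V(t)}$, let $Q(t)$ be the least regularity constant of $V(t,\cdot)$, and put
$$\pi(t,x)=\nabla_tV(t,x),\qquad A(t)=\sup_{|e|=|n|=1}S_t(n\mathbf 1_t,e\mathbf 1_t),\qquad B(t)=\sup_{|e|=\|y\|=1}S_t(y,e\mathbf 1_t).$$
The function $Q$ is locally bounded on $I$. If it is bounded, then $I=[0,T]$. By the symmetry of $S_t$,
$$|\pi(t,x+k+e\mathbf 1_t)-\pi(t,x)|\le B(t)\|k\|+A(t)|e|.\tag{3.8}$$
So the *closed-loop equation* $u(s)=a(\pi(s,\mathbb X_s))$ has a unique solution for every càdlàg driving path.

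**Proposition 5** (i) *Along the closed-loop solution started at $t\in I$ from an $\mathcal E_t$-measurable path, $DV(s,\mathbb X_s)y$ is a càdlàg martingale for each $y\in\mathbb D$. The field $DV(s,x)y$ is continuous in $(s,x)$ on every interval where $\mathcal G_s$ is constant.*

(ii) *For $t<t'$ in $I$,*
$$Q(t)\le Q(t')+C(t'-t)\Big(1+\sup_{[t,t']}B\Big)^2.\tag{3.9}$$
*The functions $Q_*(t)=\sup_{[t,T]}Q$ and $A_*(t)=\sup_{[t,T]}A$ are continuous on $I$.*

(iii) *There is $\theta_0>0$, depending only on $T,\lambda,\Lambda$, such that $[T-\theta_0,T]\subset I$ and $Q\le1$, $A+B\le C$ on this interval.*

**Proof.** (i) Consider one step of the construction. Picard iteration shows that $u^{s,x}$ is a measurable function of $x$, of the atoms of $\mathcal G_T$, and of the increments of $L$ after $s$. The restriction of a fixed point to $[s,t']$ is the fixed point started from $(s,\mathbb X_s)$. By independence,
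$$E[DF(\mathbb X_{t'})y\mid\mathcal E_s]=DV(s,\mathbb X_s)y .$$
Taking $y=e\mathbf 1_s$ shows that the fixed point is the closed-loop control. Concatenating the steps gives the martingale property.

The field is Lipschitz in $x$ by (3.3). If $\mathcal G_t=\mathcal G_s$, the martingale property therefore bounds $|DV(t,x)y-DV(s,x)y|$ by a multiple of $E[\|\mathbb X_s-x\|\mid\mathcal G_t]$. This tends to zero with $s-t$, uniformly in $x$, which gives the remaining assertions.

(ii) Let $t'-t\le\eta_{Q(t')}$. By (i), the closed-loop control on $[t,t']$ is the fixed point for $F=V(t',\cdot)$, so (3.5) applies. Splitting $\mathbf 1_s=\mathbf 1_{[s,t')}+\mathbf 1_{t'}$ gives
$$m(y)\le\big(B(t')+\Lambda+(t'-t)Q(t')\big)\|y\|\le(B(t')+C)\|y\| .$$
Subdividing a general interval now yields (3.9). The same splitting, with (3.3) and (3.5), gives $A(t)\le A(t')+C'(t'-t)$, where $C'$ also depends on a local bound for $Q$. Hence the monotone functions $Q_*$ and $A_*$ are locally Lipschitz.

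(iii) This follows from (3.9), since $Q(T)=0$, $B\le\Lambda_Q$ and $A\le(1+T)B$. ■

### 3.4 A priori estimates

We now bound $Q$. Define the nondecreasing function
$$\varpi(R)=\sup\big\{|\pi(t,x+k+e\mathbf 1_t)-\pi(t,x)|:\ t\in I,\ x\in\mathbb D,\ |e|\le R,\ \|k\|\le R^{3/2}\big\}.$$
It is bounded by $2\Lambda(1+T)$.

Apply (3.4) at $x$ in the direction $e\mathbf 1_t$, and at $x+k+e\mathbf 1_t$ in the opposite direction. Adding the two inequalities and using that $V(t,\cdot)$ is $\Lambda$-Lipschitz, we get
$$\big(\pi(t,x+k+e\mathbf 1_t)-\pi(t,x)\big)\cdot e\ge-C(|e|^2+\|k\|).\tag{3.10}$$

**Proposition 6** *We have $\sum_{j\in\mathcal K}\min(\varpi(R_j),\varepsilon_j)\le C$.*

**Proof.** Let $j\in\mathcal K$ with $R_j^{1/2}\le\theta_0$, and put $R=R_j$ and $O=\varpi(2R)$. We claim that for some $c_1\in(0,1]$
$$\varpi(\gamma^3R)\le O-c_1\min(O,\varepsilon_j)+CR^{1/2}.\tag{3.11}$$
Since $\varpi(R_j)\le O\le\varpi(R_{j-1})$, the claim gives
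$$c_1\min(\varpi(R_j),\varepsilon_j)\le\varpi(R_{j-1})-\varpi(R_{j+3})+CR_j^{1/2},$$
and the proposition follows by summation.

*Step 1: two nearby trajectories.* Fix $t\in I$, an atom of $\mathcal G_t$ on which we condition, and paths $x$ and $x'=x+k+e\mathbf 1_t$ with $|e|\le\gamma^3R$ and $\|k\|\le(\gamma^3R)^{3/2}$. We must bound $|\pi(t,x')-\pi(t,x)|$ by the right side of (3.11).

If $t>T-R^{1/2}$, this difference is at most $CR$ by Proposition 5(iii). The bound is also immediate if $O\le C_1R^{1/2}$, where $C_1$ is chosen below. We exclude both cases. Choose a unit vector $n$ with $n\cdot(\pi(t,x')-\pi(t,x))=|\pi(t,x')-\pi(t,x)|$.

Run the closed-loop solutions $\mathbb X,\mathbb X'$ from $x,x'$ for the time
$$\tau=\min(R^{1/2},\lambda\gamma^3R/O).$$
Their difference is $k_s+e(s)\mathbf 1_s$, where $e(s)=e+\int_t^s(u'-u)$ and $k_s=k+e(\cdot)\mathbf 1_{[t,s)}$. We have $|u'-u|\le O/\lambda$ as long as $|e(s)|\le2R$ and $\|k_s\|\le(2R)^{3/2}$. By continuity, on all of $[t,t+\tau]$,
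$$|e(s)|\le2\gamma^3R\le\tfrac12\gamma^2R,\qquad\|k_s\|\le R^{3/2}.$$
Consequently the process
$$\Xi(s)=O-n\cdot\big(\pi(s,\mathbb X'_s)-\pi(s,\mathbb X_s)\big)$$
is nonnegative. By Proposition 5(i) with $y=n\mathbf 1_t$, it stays within $2\Lambda\tau$ of a martingale that starts at $\Xi(t)$. Doob's inequality gives
$$\ell\,P\Big(\sup_{[t,t+\tau]}\Xi\ge\ell\Big)\le\Xi(t)+2\Lambda\tau,\qquad\ell>0.\tag{3.12}$$

*Step 2: the effect of one jump.* Suppose that $L$ has a jump $z\in Z_{j,n}$ at a time $s\in(t,t+\tau]$. Almost surely $\{\mathcal G_t\}$ does not change at $s$. Put $\overline\Xi=\Xi(s-)+\Xi(s)$ and
$$v_+=\pi(s,\mathbb X'_{s-}+z\mathbf 1_s)-\pi(s,\mathbb X_{s-}),\qquad v_-=\pi(s,\mathbb X'_{s-})-\pi(s,\mathbb X_{s-}+z\mathbf 1_s).$$
Then $|v_\pm|\le O$ and $n\cdot(v_++v_-)=2O-\overline\Xi$. Hence $n\cdot v_\pm\ge O-\overline\Xi$, and therefore $|v_\pm-On|^2\le2O\overline\Xi$.

Choose the sign for which $\pm n\cdot z\le-\gamma^2R$. By (3.10),
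$$-CR^{3/2}\le v_\pm\cdot(e(s)\pm z)\le-\tfrac12\gamma^2RO+2R\,(2O\overline\Xi)^{1/2}.$$
We take $C_1=4C/\gamma^2$, with $C$ as in this display. Then $\overline\Xi\ge\gamma^4O/128$, so $\sup\Xi\ge\gamma^4O/256$.

*Step 3: conclusion.* By Lemma 3(i), such a jump occurs with probability at least $1-\exp(-c_0\tau h(R)/2)$. Since $j\in\mathcal K$, we have $R^{1/2}h(R)\ge1$. Thus
$$O\min(1,\tau h(R))=\min(O,\lambda\gamma^3\varepsilon_j).$$
Now (3.12) gives $\Xi(t)\ge c_1\min(O,\varepsilon_j)-2\Lambda R^{1/2}$, which proves (3.11). ■

The next lemma uses the small jumps to differentiate in the direction $\mathbf 1_t$.

**Lemma 7** *Let $r\le r_0$, $\tau=1/h(r)$, $[t,t+\tau]\subset I$ and $y\in\mathbb D$. Put $w(s,x)=DV(s,x)y$. Let $\overline A,\overline B,O\ge0$ be constants and let $m\ge0$ be a bounded measurable function. Suppose that for $s\in[t,t+\tau]$*
$$A(s)\le\overline A,\qquad S_s(y,e\mathbf 1_s)\le\overline B|e|,\qquad S_s(y,k\mathbf 1_{[t,s)})\le\int_t^s|k|\,m\,d\sigma .$$
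*Suppose also that $|w(t+\tau,x+e\mathbf 1_{t+\tau})-w(t+\tau,x)|\le O$ for all $x$ and $|e|\le r$. Then*
$$S_t(y,e\mathbf 1_t)\le C|e|\Big(\frac Or+\tau\overline A\,\overline B+\int_t^{t+\tau}m\,d\sigma\Big).$$

**Proof.** Fix $x$, condition on an atom of $\mathcal G_t$, and shift time so that $t=0$. Let $M$ be the process of Section 3.2 for the shifted noise. Let $\mathbb Y$ solve the closed-loop equation from $x$, driven by $L-M$ in place of $L$. The pair $(w,\mathbb Y)$ is independent of $M$. Define
$$\psi_s(z)=E\,w(s,\mathbb Y_s+z\mathbf 1_s),\qquad z\in\mathbb R^d .$$
Divide $[0,\tau]$ into equal intervals $[s_i,s_{i+1}]$ of length $\eta$, and put
$$\Delta_i(z)=\psi_{s_i}(z)-E\,\psi_{s_{i+1}}\big(z+M(s_{i+1})-M(s_i)\big).$$

To estimate $\Delta_i$, write $s=s_i$ and $s'=s_{i+1}$. Let $\mathbb X$ be the closed-loop solution driven by $L$ and started at time $s$ from $\mathbb Y_s+z\mathbf 1_s$. By Proposition 5(i) and independence,
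$$\Delta_i(z)=E\Big[w(s',\mathbb X_{s'})-w\big(s',\mathbb Y_{s'}+(z+M(s')-M(s))\mathbf 1_{s'}\big)\Big].$$
The two arguments differ by $k\mathbf 1_{[s,s')}+\delta(s')\mathbf 1_{s'}$, where
$$\delta(\sigma)=\int_s^\sigma(u^{\mathbb X}-u^{\mathbb Y}),\qquad k(\sigma)=z+M(\sigma)-M(s)+\delta(\sigma).$$
In this proof, $C'$ denotes constants independent of $i$, $\eta$ and $z$. The controls are bounded, so $E|k(\sigma)|\le|z|+C'\eta^{1/2}$. By (3.8),
$$\lambda|u^{\mathbb X}(\sigma)-u^{\mathbb Y}(\sigma)|\le\overline A|k(\sigma)|+C'\int_s^\sigma|k| .$$
It follows that
$$|\Delta_i(z)|\le|z|\Big(\int_{s_i}^{s_{i+1}}m+\frac{\eta\overline A\,\overline B}\lambda\Big)+C'\eta^{3/2}(1+|z|).\tag{3.13}$$

Since $M$ has independent increments, telescoping gives
$$\psi_0(e)=E\,\psi_\tau(e+M(\tau))+\sum_iE\,\Delta_i(e+M(s_i)).$$
Subtract the same identity with $e=0$. We have $|\psi_\tau(z)-\psi_\tau(0)|\le O(1+|z|/r)$ and $\rho(\tau)=r$. So by Lemma 2 the first terms differ by at most $CO|e|/r$.

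For $i\ge1$, the $i$-th terms differ by $\int\Delta_i(z)\big(q_{s_i}(z-e)-q_{s_i}(z)\big)dz$. By (3.13) and Lemma 2, this is at most
$$C|e|\Big(\int_{s_i}^{s_{i+1}}m+\eta\overline A\,\overline B\Big)+C'\eta^{3/2}(1+|e|)$$
in absolute value. For $i=0$ the same bound follows directly from (3.13). Sum over $i$ and let $\eta\to0$. Since $\psi_0(e)=w(t,x+e\mathbf 1_t)$ in the original time, the lemma follows. ■

**Lemma 8** *There are $\delta\in(0,1]$ and $r_1\in(0,r_0]$, depending only on $T,\lambda,\Lambda$ and the law of $L$, with the following property. Suppose that*
$$r\le r_1,\qquad rh(r)\ge r^{1/4},\qquad\varpi(r)\le\delta\,rh(r).\tag{3.14}$$
*If $t_0\in I$ and $Q_*(t_0)\le h(r)/r$, then $B\le C/r$ on $[t_0,T]$.*

**Proof.** Let $\tau=1/h(r)$. Then $\tau\le r^{3/4}$, $\tau^2/r\le r^{1/2}$ and $\tau Q_*(t_0)\le1/r$. We take $r_1^{3/4}\le\theta_0$.

Fix $t\in[t_0,T]$ and let $B_*=\sup_{[t,T]}B$, which is finite. Suppose that $\tau A_*(t)\le\alpha$, where $\alpha\in(0,1]$ will be chosen. We apply Lemma 7 twice at each $s\in[t,T-\tau]$. For $s>T-\tau$, the two resulting bounds hold by Proposition 5(iii).

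First take any $y$ with $\|y\|=1$. On $[0,T)$, the measure $\int|y(s')|\,\kappa(ds',\cdot)$ has a bounded density and mass at most $\Lambda$. Let $m$ be this density plus $Q_*(t_0)$. With $O=2\Lambda$ and $\overline B=B_*$ we obtain
$$B(s)\le C_2(1/r+\alpha B_*).$$
If $\alpha\le1/(2C_2)$, this gives $B_*\le2C_2/r$.

Next take $y=n\mathbf 1_s$ with $|n|=1$. At a time $s'\in[s,s+\tau]$, split $y=n\mathbf 1_{s'}+n\mathbf 1_{[s,s')}$. This shows that we may use
$$O=\varpi(r)+2\Lambda\tau,\qquad\overline B=A_*(t)+\tau B_*,\qquad m\equiv B_*+\Lambda+\tau Q_*(t_0)\le C/r .$$
Multiplying the conclusion of Lemma 7 by $\tau$, we get
$$\tau A(s)\le C_3(\delta+\alpha^2+r^{1/2}).$$

Choose $\alpha\le\min(1/(2C_2),1/(4C_3))$, and then $\delta$ and $r_1$ with $C_3(\delta+r_1^{1/2})\le\alpha/4$. We have shown that $\tau A_*(t)\le\alpha$ implies $\tau A_*(t)\le\alpha/2$. The function $A_*$ is continuous, and $\tau A_*(T)\le\alpha$ if $r_1$ is small. Hence $\tau A_*(t_0)\le\alpha$, and the bound on $B$ follows. ■

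**Proposition 9** *If $L$ has unbounded variation, then $I=[0,T]$ and $Q\le C$.*

**Proof.** Call $j\ge1$ *good* if $r=R_j$ satisfies (3.14). Put $Q_j=h(R_j)/R_j$, so that $Q_{j-1}\le\gamma Q_j$.

Suppose that $Q_*$ reaches the value $Q_N$ on $I$. For $j\le N$, let $t_j$ be the largest time with $Q_*(t_j)=Q_j$. If $j$ is good, then Lemma 8 and (3.9) give
$$(1-\gamma)Q_j\le Q_j-Q_{j-1}\le C(t_{j-1}-t_j)R_j^{-2}.$$
This says that $\varepsilon_j\le C(t_{j-1}-t_j)$. Therefore
$$\sum_{j\le N,\ j\text{ good}}\varepsilon_j\le C_4.\tag{3.15}$$
We show that (3.15) fails for some $N$ depending only on $T,\lambda,\Lambda$ and the law of $L$.

If $(\varepsilon_j)$ is unbounded, choose $N$ with $R_N\le r_1$ and $\varepsilon_N>\max(1,C_4,2\Lambda(1+T)/\delta)$. Then $N$ is good and (3.15) fails.

Suppose that $(\varepsilon_j)$ is bounded. If $j\in\mathcal K$ has $R_j\le r_1$ and is not good, then $\min(\varpi(R_j),\varepsilon_j)\ge\delta\varepsilon_j$. By Proposition 6, inequality (3.15) implies
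$$\sum_{j\in\mathcal K,\ j\le N,\ R_j\le r_1}\varepsilon_j\le C_4+C/\delta .$$
By Lemma 3(ii), this is false for large $N$.

In both cases $Q<Q_N$ on $I$, and hence $I=[0,T]$. ■

### 3.5 The sufficient maximum principle

We return to an arbitrary filtration $\{\mathcal G_t\}$.

**Theorem 10** *In the framework of Section 2, assume conditions 1–3, and let $L$ have unbounded variation. Then problem (2.3) has a unique optimal control $\widehat u$. For every admissible $u$,*
$$C^{-1}\mathcal R(u)\le J(\widehat u)-J(u)\le C\,\mathcal R(u),\qquad\|u-\widehat u\|_2^2\le C\,\mathcal R(u),\tag{3.16}$$
*where $C$ depends only on $T,\lambda,\Lambda$ and the law of $L$. In particular, an admissible control is optimal if and only if it satisfies the maximum principle.*

**Proof.** We first prove that all admissible $u,v$ satisfy
$$\|u-v\|_2^2\le C\big(\mathcal R(u)+\mathcal R(v)\big).\tag{3.17}$$

*Step 1: finite filtrations.* Let $\overline Q$ be the bound in Proposition 9. Choose a partition $0=t_0<\dots<t_N=T$ with mesh at most $\eta_{\overline Q}$ and with $N\le C$. Let $\mathbb X$ be the state of $u$ started from $(0,0)$. Put
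$$\varrho=\|u-a(p^u)\|_2,\qquad d_i=\sup_{0\le s\le T}\big\|E[\nabla_sG(X^u)\mid\mathcal E_{t_i}]-\nabla_sV(t_i,\mathbb X_{t_i})\big\|_{L^2(P)} .$$
Then $d_N=0$.

On $[t_i,t_{i+1}]$, let $\Phi_i$ be the map of Lemma 4 for $F=V(t_{i+1},\cdot)$ and the starting path $\mathbb X_{t_i}$. Its fixed point is the closed-loop control $v_i$. Taking norms on this interval, we have $\|u-\Phi_i(u)\|_2\le\varrho+Cd_{i+1}$. The contraction property gives
$$\|u-v_i\|_2\le2\varrho+Cd_{i+1}.$$
The martingale property along $v_i$, together with (3.6), gives $d_i\le d_{i+1}+C\|u-v_i\|_2$. By backward induction, $\|u-v_i\|_2\le C\varrho$ for every $i$.

Let $u^\circ$ be the closed-loop control from $(0,0)$. On $[t_i,t_{i+1}]$, the controls $v_i$ and $u^\circ$ are fixed points of contractions that differ only in the starting path. Hence
$$\|v_i-u^\circ\|_2\le C\|(u-u^\circ)\mathbf 1_{[0,t_i]}\|_2 .$$
Forward induction gives $\|u-u^\circ\|_2\le C\varrho$ on $[0,T]$. Since $\varrho^2\le2\mathcal R(u)/\lambda$ by (3.1), inequality (3.17) follows.

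*Step 2: general filtrations.* The finite subfiltrations $\mathcal H$ of $\{\mathcal G_t\}$ form a directed set. Let $\Pi_{\mathcal H}$ be the orthogonal projection of $L^2(dt\otimes P)$ onto the processes that are predictable for the filtration generated by $L$ and $\mathcal H$. Together these predictable $\sigma$-algebras generate the $\mathcal E_t$-predictable one. So $\Pi_{\mathcal H}$ converges strongly to the projection onto the $\mathcal E_t$-predictable processes.

By Jensen's inequality, $u_{\mathcal H}=\Pi_{\mathcal H}u$ takes values in $U$ and $E\int c(u_{\mathcal H})\le E\int c(u)$. Its adjoint in the problem with information $\mathcal H$ is $\Pi_{\mathcal H}\nabla_\cdot G(X^{u_{\mathcal H}})$, which converges to $p^u$ in $L^2$. The upper limit of its defect in that problem is therefore at most $\mathcal R(u)$. Apply Step 1 to $u_{\mathcal H}$ and $v_{\mathcal H}$, and pass to the limit. This proves (3.17).

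*Step 3: conclusion.* The number $J^*=\sup J$ is finite, because $G$ is Lipschitz and $c$ is strongly convex. Put $u_\theta=u+\theta(a(p^u)-u)$. By (3.2), (3.1) and the convexity of $c$,
$$J(u_\theta)-J(u)\ge\theta\,\mathcal R(u)-C\theta^2\|a(p^u)-u\|_2^2\ge\tfrac\theta2\mathcal R(u)\tag{3.18}$$
for $0<\theta\le\theta_1$, where $\theta_1\in(0,1]$ depends only on $T,\lambda,\Lambda$. Hence $\mathcal R(u)\le C(J^*-J(u))$.

By (3.17), every maximizing sequence is then Cauchy in $L^2$. By Fatou's lemma its limit $\widehat u$ is admissible and optimal, so $\mathcal R(\widehat u)=0$. Now (3.17) gives $\|u-\widehat u\|_2^2\le C\mathcal R(u)$, and with it uniqueness. Finally, (3.2) gives
$$J(\widehat u)-J(u)\le E\int_0^T\big(H(p^u,\widehat u)-H(p^u,u)\big)dt+C\|\widehat u-u\|_2^2\le C\,\mathcal R(u).\qquad■$$

For general non-concave problems, successive approximation schemes are known to satisfy the maximum principle asymptotically, see e.g. [10]. In our setting they reach the global optimum.

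**Corollary 11** *Under the assumptions of Theorem 10, let $0<\theta\le\theta_1$ and $u_{i+1}=u_i+\theta(a(p^{u_i})-u_i)$. For every admissible $u_0$, both $J(\widehat u)-J(u_i)$ and $\|u_i-\widehat u\|_2$ tend to zero geometrically.*

**Proof.** By (3.18) and (3.16), each step multiplies the loss by at most $1-\theta/(2C)$. By (3.16), the loss controls $\|u_i-\widehat u\|_2^2$. ■

### 3.6 Sharpness of the assumptions on the noise

The converse does not need condition 3.

**Theorem 12** *Let $L$ be an integrable Lévy process such that $n\cdot L$ has bounded variation for some unit vector $n$. Let $\chi\in C^2(\mathbb R)$ be convex, with $\chi''$ and $\chi(y)-|y|$ bounded. Take*
$$U=\mathbb R^d,\qquad c(v)=\tfrac12|v|^2,\qquad G(x)=K\chi\big(n\cdot x(T)-KT/8\big).$$
*Then conditions 1 and 2 hold. For all large $K$, some admissible control satisfies the maximum principle and is not optimal.*

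**Proof.** We have $|\chi'|\le1$ and $\chi'(+\infty)=1$. Conditions 1 and 2 are clear. A control $vn$ with scalar $v$ satisfies the maximum principle exactly when $v$ is a fixed point of
$$\Psi(v)(t)=K\,E\Big[\chi'\Big(n\cdot L(T)+\int_0^Tv\,ds-\frac{KT}8\Big)\,\Big|\,\mathcal E_t\Big].$$
The map $\Psi$ is increasing and takes values in $[-K,K]$.

Write $n\cdot L(t)=\ell_0t+L^+(t)-L^-(t)$ with driftless subordinators $L^\pm$. The process $L^-(t)/t$ is a reversed martingale, so Doob's inequality gives
$$P\big(L^-(t)>Kt/8\text{ for some }t>0\big)\le8E[L^-(1)]/K\le0.1$$
for large $K$. Let $\sigma=\inf\{t:L^-(t)>Kt/8\}$. By independence of increments, $P(\sigma>T\mid\mathcal E_t)\ge0.9$ on $\{\sigma>t\}$.

Define $v_0=K/2$ on $[0,\sigma]$ and $v_0=-K$ afterwards. On $\{\sigma>T\}$, the argument of $\chi'$ in $\Psi(v_0)$ is at least $KT/4-|\ell_0|T$. For large $K$ we have $\chi'\ge0.9$ there. Thus on $\{\sigma>t\}$,
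$$\Psi(v_0)(t)\ge K(0.81-0.1)\ge K/2 .$$
Hence $\Psi(v_0)\ge v_0$, and the iterates $\Psi^i(v_0)$ increase to a fixed point $\overline v\ge v_0$.

Put $y=\int_0^T\overline v\,ds$. The payoff of $\overline vn$ is at most
$$K|y-KT/8|-\frac{y^2}{2T},$$
plus a term whose expectation is $O(K)$. The displayed expression never exceeds $\frac58K^2T$. On $\{\sigma>T\}$ we have $y\ge KT/2$, so there it is at most $\frac38K^2T$. Therefore $J(\overline vn)\le\frac25K^2T+O(K)$. The constant control $-Kn$ has performance $\frac58K^2T+O(K)$, which is larger for large $K$. ■

One may take $\chi(y)=E\sqrt{1+(y+\zeta)^2}$ for any integrable random variable $\zeta$. So independent noise that enters the same channel but is not observed does not restore sufficiency, even if it is Gaussian.

**Proposition 13** *Condition 3 cannot be omitted from Theorem 10. There is an integrable real Lévy process of unbounded variation for which (3.16) holds with no constant depending only on $T,\lambda,\Lambda$ and its law.*

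**Proof.** Let $r_i=2^{-3^i}$ for $i\ge1$, and let $L$ be the symmetric pure jump process with $\nu=\sum_ir_i^{-1}(\delta_{r_i}+\delta_{-r_i})$. It has unbounded variation. Take $T=1$, $U=\mathbb R$, $c(v)=v^2/2$ and
$$G_i(x)=-r_i^2\cos(2\pi x(1)/r_i).$$
Condition 2 holds with $\Lambda=4\pi^2$ for every $i$. Modulo $r_i\mathbb Z$, the variable $L(1)$ equals a centered variable with variance at most $4r_i^3$. Hence $\mathcal R(0)=O(r_i^3)$, whereas $J(r_i/2)-J(0)=(\frac{15}8+o(1))r_i^2$. ■

This example concerns the uniform estimate only. We have not decided whether sufficiency itself holds for all problems (2.3) when condition 3 is dropped and $L$ has unbounded variation in every direction.

## 4 Applications

### 4.1 Stochastic heat equations with gradient nonlinearities

Consider (2.1)–(2.2) on a bounded smooth domain $\mathcal O$, with homogeneous Dirichlet or Neumann boundary conditions. Besides condition 1, we assume the following.

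**B1** The profile $\varphi\in C^2(\overline{\mathcal O};\mathbb R^d)$ satisfies the boundary condition.

**B2** The solution $\Gamma^0$ of $d\Gamma^0=\frac12\Delta\Gamma^0dt+dW$ with the given initial value is a $\mathcal G$-measurable process with values in $C^1(\overline{\mathcal O})$.

**B3** The function $b$ and its derivatives in $(\Gamma,\nabla\Gamma)$ up to order three are uniformly bounded.

**B4** The functionals $f(t,\cdot,\omega)$ and $g(\cdot,\omega)$ are $C^2$ on $C(\overline{\mathcal O})$, with uniformly bounded first and second derivatives. Moreover, $\int_0^T|f(t,\Gamma^0(t))|\,dt+|g(\Gamma^0(T))|$ is integrable.

All data are jointly measurable, and solutions are understood in the mild sense.

**Theorem 14** *Let $L$ be integrable and satisfy condition 3. The maximum principle is sufficient for optimality in every problem (2.1)–(2.2) satisfying condition 1 and B1–B4 if and only if $L$ has unbounded variation. In that case all conclusions of Theorem 10 hold, for every filtration $\{\mathcal G_t\}$.*

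**Proof.** If $L$ has bounded variation, take Neumann conditions, $\varphi\equiv n$, $b=f=0$ and $\Gamma^0=0$. Then $\Gamma(t,\xi)=n\cdot X^u(t)$, and Theorem 12 gives a counterexample.

For the other direction we verify condition 2. Constants may now depend on the data in B1–B4. The heat semigroup satisfies $\|P_tv\|_\infty\le\|v\|_\infty$ and $\|P_tv\|_{C^1}\le Ct^{-1/2}\|v\|_\infty$ for $0<t\le T$, see [13]. For an input path $x\in\mathbb D$, the solution is $\Gamma=\Gamma^0+\varphi\cdot x+Y$, where
$$Y(t)=\int_0^tP_{t-s}\Big[\tfrac12\Delta\varphi\cdot x(s)+b(s,\cdot,\Gamma(s),\nabla\Gamma(s))\Big]ds .$$
The right side is a uniform contraction on $C([0,T];C^1(\overline{\mathcal O}))$ with an exponentially weighted norm. It is of class $C^2$ in $(x,Y)$ when $x$ carries the supremum norm. Hence $Y$ is a $C^2$ function of $x$. We set $G(x)=\int_0^Tf(t,\Gamma(t))\,dt+g(\Gamma(T))$.

Let $\Gamma_y$ and $\Gamma_{yk}$ be the first and second variations in the directions $y,k$. Put
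$$\mathcal Iy(t)=|y(t)|+\int_0^t(t-s)^{-1/2}|y(s)|\,ds .$$
Differentiating the equation and using the singular Gronwall lemma, we get
$$\|\Gamma_y(t)\|_{C^1}\le C\,\mathcal Iy(t),\qquad\|\Gamma_{yk}(t)\|_{C^1}\le C\int_0^t(t-s)^{-1/2}\,\mathcal Iy(s)\,\mathcal Ik(s)\,ds .$$
Insert these bounds into the differentiated equations and use $\|P_t\|_{\infty\to\infty}\le1$. This gives
$$\|\Gamma_y(t)\|_\infty\le C(|y(t)|+\|y\|),\qquad\|\Gamma_{yk}(t)\|_\infty\le C\int_0^T\mathcal Iy\,\mathcal Ik\,ds .$$
By B4, it follows that $|DG(x)y|\le C\|y\|$ and
$$|D^2G(x)(y,k)|\le C\Big(\int_0^T\mathcal Iy\,\mathcal Ik\,ds+\|y\|\|k\|\Big).$$
The right side equals $\kappa(y,k)$ for a symmetric measure $\kappa$. Taking $|k|\equiv1$ shows that the marginals of $\kappa$ are at most $C\mu$. So Theorem 10 applies. ■

### 4.2 Harvesting with non-concave growth under partial information

The harvesting example in [16] has linear growth, and its Theorem 6 is a necessary condition. We consider nonlinear growth and a harvest proportional to the population:
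$$d\Gamma(t,\xi)=\Big[\tfrac12\Delta\Gamma+\big(b_0(t,\xi,\Gamma,\omega)-u(t)\big)\Gamma\Big]dt+\Gamma(t-,\xi)\,dZ(t).\tag{4.1}$$
We impose Neumann conditions. The initial density is deterministic, strictly positive, of class $C^2(\overline{\mathcal O})$, and satisfies the boundary condition.

The observed process $Z$ is a real Lévy process with jumps larger than $-1$. Its stochastic exponential is $e^{-L}$ for a Lévy process $L$. The processes $L$ and $Z$ generate the same filtration, and one has unbounded variation exactly when the other does.

The growth rate $b_0$ is $\mathcal G$-measurable. We assume that $\theta\mapsto b_0(t,\xi,e^\theta,\omega)$ and its first three derivatives are uniformly bounded. An example is $b_0=-1+3\Gamma/(1+\Gamma^2)$, for which small populations decline (an Allee effect).

The effort takes values in $U=[u_-,u_+]\subset(0,\infty)$. For a constant $\vartheta\ge0$, we maximize
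$$J(u)=E\Big[\int_0^T\log\Big(u(t)\int_{\mathcal O}\Gamma(t,\xi)\,d\xi\Big)dt+\vartheta\log\int_{\mathcal O}\Gamma(T,\xi)\,d\xi\Big].\tag{4.2}$$
Put $Y=e^{X^u}\Gamma$. Let $q$ be the pathwise solution of the Neumann problem
$$-\partial_tq=\tfrac12\Delta q+(b_0+\Gamma\partial_\Gamma b_0)\,q+\Big(\int_{\mathcal O}Y(t)\,d\xi\Big)^{-1},\qquad q(T)=\vartheta\Big(\int_{\mathcal O}Y(T)\,d\xi\Big)^{-1}.$$

**Theorem 15** *Suppose that $L$ is integrable, satisfies condition 3, and has unbounded variation. Then exactly one admissible effort satisfies*
$$u(t)=u_-\vee\Big(E\Big[\int_{\mathcal O}q(t,\xi)Y(t,\xi)\,d\xi\,\Big|\,\mathcal E_t\Big]^{-1}\wedge u_+\Big)\qquad dt\otimes P\text{-a.e.}\tag{4.3}$$
*This effort is the unique maximizer of (4.2).*

**Proof.** For every input path $x$, the function $Y=e^{x}\Gamma$ solves $\partial_tY=\frac12\Delta Y+b_0Y$. Since $b_0$ is bounded, we have $C^{-1}\le Y\le C$ and $|\nabla Y|\le C$, uniformly in $x$ and $\omega$. Hence $\Theta=\log\Gamma$ satisfies $|\nabla\Theta|\le C$ and
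$$d\Theta=\Big[\tfrac12\Delta\Theta+\tfrac12|\nabla\Theta|^2+b_0(t,\xi,e^\Theta,\omega)\Big]dt-dX^u(t).$$
We may cut off $|\nabla\Theta|^2$ beyond the range of $\nabla\Theta$. The equation then has the form (2.1) with $\varphi\equiv-1$, and B1–B3 hold.

The first and second derivatives of $\Theta\mapsto\log\int e^\Theta d\xi$ are a mean and a covariance, so B4 holds. The cost $c(v)=-\log v$ is strongly convex on $U$. Thus Theorem 14 applies.

It remains to identify the adjoint. A shift of the input by $\theta\mathbf 1_t$ multiplies $\Gamma(t)$ by $e^{-\theta}$ and leaves the later increments of the input unchanged. Duality between $q$ and the linearized equation for $Y$ gives
$$\nabla_tG(X^u)=-\int_{\mathcal O}q(t,\xi)Y(t,\xi)\,d\xi ,$$
which is negative for $t<T$. Maximizing $p^u(t)v+\log v$ over $U$ shows that the maximum principle is exactly (4.3). ■

**Remark 16** *The independence of $\mathcal G$ and $L$ cannot be dropped from Theorem 10. A payoff $g(x(T)-L(T))$ cancels the noise, and a non-concave deterministic problem remains. For this reason our results do not cover the Zakai equation problems in Sections 4.2 and 4.3 of [16], where the observation noise and the control act in different directions.*
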